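# THE LIMITS OF THE DOUBLE KERNEL METHOD ON THE SATURATION CLASS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double kernel method of Devroye (1989) selects the smoothing factor at which two kernel estimates, with kernels $K$ and $L$, are closest in $L_1$. We ask how near to one its asymptotic error ratio can be brought on the whole saturation class of a class $s$ kernel $K$, that is, on all densities whose $s$-th derivative is a finite measure. The kernels are fixed and satisfy mild integrability and smoothness conditions. For compactly supported $K$, the ratio can be made arbitrarily close to one if and only if the Peano kernel of $K$ does not change sign. For some $K$, the best ratio over all $L$ is arbitrarily large. The value one is attained, with no tail condition, by $K(x)=\frac12\log_+(1/|x|)$ and an explicit partner. It is attained by no compactly supported pair in which $K$ is bounded and nonnegative. Finally, for $s=2$, the pairs for which Devroye's constant tends to one have a ratio that tends to infinity at the triangular density.

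**Keywords and phrases.** Density estimation. Double kernel method. Saturation. Peano kernel. Lower bounds. Heavy tails.

## Section 1: INTRODUCTION

Let $X_1,\dots,X_n$ be independent with density $f$ on the line, and put

$$f_{nh}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad g_{nh}(x)=\frac1n\sum_{i=1}^nL_h(x-X_i),$$

where $G_h(x)=G(x/h)/h$ and $K\ne L$ both integrate to one. We write $\|\cdot\|$ for the $L_1$ norm or the total variation, and $\|\cdot\|_2$ for the $L_2$ norm. The double kernel smoothing factor $H$ is a measurable function of the data that minimizes $\|f_{nh}-g_{nh}\|$ over $h>0$, up to a deterministic tolerance $O(1/n)$. Our results hold for every such choice. Its quality is measured by

$$\rho(f)=\limsup_{n\to\infty}\frac{\mathbf E\|f_{nH}-f\|}{\inf_h\mathbf E\|f_{nh}-f\|}.$$

Throughout, $s\ge2$ is even and $K$ is a class $s$ kernel: it is symmetric, and its first nonzero moment of positive order is the $s$-th. Its saturation class consists of the densities with $\|f*K_h-f\|=O(h^s)$. Classically (see Butzer and Nessel, 1971), this is the class $\mathcal S_s$ of densities whose distributional derivative $f^{(s)}$ is a finite signed measure. For example, $\mathcal S_2$ contains the triangular, Laplace and Cauchy densities. We study

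$$C(K,L)=\sup_{f\in\mathcal S_s}\rho(f),$$

and also $C_0(K,L)$, the supremum over the compactly supported members of $\mathcal S_s$.

Devroye (1989, Theorem O1) proved that $\rho(f)\le(1+u)/(1-u)$, with $u=4\|L\|_2/\|K\|_2<1$, when $L$ is of higher order than $K$, $f^{(s-1)}$ is absolutely continuous, and $f$ satisfies a tail condition. Stretching $L$ brings this constant close to one. A remark in that paper extends the theorem to densities with kinks, and names the triangular density. The method and its variants were studied further by Berlinet and Devroye (1994), Devroye (1997) and Jones (1998). Among other selectors, the plug-in rule of Hall and Wand (1988) has ratio one under smoothness and tail conditions. The rules of Devroye and Lugosi (1996, 1997) have ratio at most 3 for all densities, under regularity conditions on $K$.

We assume that $K$ and $L$ are *admissible*. A function $G$ is admissible if

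$$\int(1+|x|^s)|G|<\infty,\qquad [G]\stackrel{\rm def}=\sum_{j\in\mathbb Z}\Big(\int_j^{j+1}G^2\Big)^{1/2}<\infty,\qquad \sup_{t>1}\frac{\|G-G_t\|}{t-1}<\infty .$$

This covers all kernels of Devroye's Theorem O1, all compactly supported functions of bounded variation, and some unbounded functions.

The answer is governed by the Peano kernel of $K$, also called its associated kernel (Bretagnolle and Huber, 1979):

$$P(x)=\int_{|x|}^\infty\frac{(y-|x|)^{s-1}}{(s-1)!}K(y)\,dy .$$

Borrowing a term from numerical quadrature, we call $K$ *definite* if $P$ does not change sign. Nonnegative kernels are definite. If $K$ is definite, then so is $2K-K*K$, whose Peano kernel is $-P*P$. We prove the following.

A. If $K$ is definite, then $\inf_LC(K,L)=1$ (Theorem G1).

B. If $K$ has compact support and is not definite, then $\inf_LC_0(K,L)>1$. This infimum is unbounded as $K$ varies (Theorems L1 and L2).

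C. Stretching $L$ cannot give A. For $s=2$, the ratio at the triangular density is at least a constant times $u^{-4/5}$ (Theorem L3). The remark mentioned above is therefore incorrect, although Theorem O1 itself is not affected.

D. For definite $K$, we characterize the pairs with $C(K,L)=1$ (Theorem T1). Such a pair exists for the logarithmic kernel (Theorem G3). None exists for the normal kernel, and no compactly supported pair exists for any bounded $K\ge0$ (Theorem T2).

In our constructions, $g_{nh}$ is not meant to be a better estimate than $f_{nh}$. Instead, $K-L$ is designed so that $f_{nh}-g_{nh}$ imitates $f_{nh}-f$, both at the kinks of $f$ and in the tails, where the noise is Poisson. The obstruction in B is that $K-\delta$, with $\delta$ the unit mass at zero, has an atom, whereas $K-L$ has none. A sign change of $P$ makes this atom visible in the $L_1$ error.

Three cases are not settled here: indefinite $K$ with unbounded support, kernels that vary with $n$, and the attainment of one when $K\geq 0$ is bounded with compact support but $L$ has unbounded support.

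## Section 2: THE ERROR AND THE CRITERION

**Notation.** Put $M=K-L$, $N=nh$, and

$$J(h)=\|f_{nh}-f\|,\quad \tilde J(h)=\|f_{nh}-g_{nh}\|,\quad R=\mathbf EJ,\quad \tilde R=\mathbf E\tilde J .$$

The letter $c$ denotes positive constants that may change from one occurrence to the next, and $\hat G(\xi)=\int e^{-i\xi x}G(x)dx$.

The function $P$ is continuous and integrable, $P^{(s)}=K-\delta$, and $p=\int P=\int x^sK/s!\neq0$. If the moments of $M$ of orders below $s$ vanish, then $M$ also has a Peano kernel. This is the integrable function $Q$ with $Q^{(s)}=M$, and $q=\int Q=\int x^sM/s!$. We say that $M$ *has order* $s$ if, in addition, $q\ne0$.

Every $f\in\mathcal S_s$ is continuous. Write $f^{(s)}=\mu=\mu'(x)dx+\sigma$ with $\sigma$ singular, and note that $\mu\ne0$. The biases are

$$f*K_h-f=h^s\mu*P_h,\qquad f*M_h=h^s\mu*Q_h .$$

For every finite signed measure $\nu$, weak lower semicontinuity of the norm gives

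$$|p|\,\|\nu\|-o(1)\le\|\nu*P_h\|\le\|P\|\,\|\nu\|\qquad(h\to0),\tag{1}$$

and likewise for $Q$.

To describe the noise, let $\Pi_\lambda$ be a Poisson process of intensity $\lambda$ on the line. For $G\in L_1\cap L_2$, define

$$Y_G(\lambda)=\sum_{x\in\Pi_\lambda}G(x)-\lambda\int G,\qquad w_G(\lambda)=\frac{\mathbf E|Y_G(\lambda)|}{\lambda},\qquad V_G(N)=\int f\,w_G(Nf).$$

Put $\ell_N(y)=\min(y,\sqrt{y/N})$, $V(N)=\int\ell_N(f)$ and $\Delta(h)=h^s+V(nh)$. The function $V$ is nonincreasing and tends to zero, and $V(N)\ge c/\sqrt N$ for $N\ge1$. Finally, with $Z$ standard normal, put

$$\Gamma(b,v)=\mathbf E|b+vZ|-\mathbf E|vZ|.$$

This function is even and 1-Lipschitz in $b$, is homogeneous of degree one, and lies between $0$ and $|b|$.

**The expansion.** For smooth densities with light tails, the next result reduces to the formula of Hall and Wand (1988); see also Devroye and Wand (1993).

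THEOREM E1. *Let $f\in\mathcal S_s$, $h\to0$ and $nh\to\infty$. Then*

$$R(h)=h^s\|\sigma*P_h\|+V_K(N)+\int\Gamma\Big(ph^s\mu',\ \|K\|_2\sqrt{f/N}\Big)+o(\Delta(h)).$$

*If the moments of $M$ of orders below $s$ vanish, the same formula holds for $\tilde R$, with $M,Q,q$ in place of $K,P,p$.*

LEMMA E1. *For fixed $\lambda$, $w_G(\lambda)$ is a seminorm in $G$, and depends only on the distribution of the nonzero values of $G$ under Lebesgue measure. It is continuous and nonincreasing in $\lambda$, and*

$$w_G(0+)=\|G\|+\Big|\int G\Big|,\qquad w_G(\lambda)\le\frac{\|G\|_2}{\sqrt\lambda},\qquad \lim_{\lambda\to\infty}\sqrt\lambda\,w_G(\lambda)=\sqrt{\frac2\pi}\,\|G\|_2 .$$

*Hence, for $G\ne0$, $w_G(\lambda)\asymp\min(1,\lambda^{-1/2})$ and $V_G\asymp V$. If moreover $\int\sqrt f<\infty$, then*

$$V_G(N)\sim\sqrt{2/(\pi N)}\;\|G\|_2\int\sqrt f.\tag{2}$$

PROOF. The first sentence is clear. The process $Y_G$ is a centered Lévy process with variance $\lambda\|G\|_2^2$. This gives the continuity, the upper bound and, by the central limit theorem, the limit at infinity. If $\Pi_{\lambda'}$ is obtained by thinning $\Pi_\lambda$, then $\mathbf E\{Y_G(\lambda')/\lambda'\mid\Pi_\lambda\}=Y_G(\lambda)/\lambda$, which gives the monotonicity.

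Clearly $w_G\le\|G\|+|\int G|$. If $G$ vanishes off a bounded interval, the events that this interval contains no point, or exactly one point, give the reverse inequality as $\lambda\downarrow0$. General $G$ follow by $L_1$ approximation. Dominated convergence gives (2). □

The next lemma uses Poissonization, a standard device for $L_1$ errors (see Giné, Mason and Zaitsev, 2003).

LEMMA E2. *Let $f\in\mathcal S_s$, $[G]<\infty$, and $Z_G(x)=n^{-1}\sum_iG_h(x-X_i)-f*G_h(x)$. If $h\to0$ and $nh\to\infty$, then, uniformly over $b\in L_1$,*

$$\int\mathbf E|b+Z_G|=\int\mathbf E\big|b(x)+Y_G(Nf(x))/N\big|\,dx+o(\Delta(h)).$$

PROOF. Replace the number of summands by an independent Poisson$(n)$ variable. This costs at most $\|G\|/\sqrt n=o(V(N))$. Now $NZ_G(x)$ is the centered sum of $G$ over a Poisson process of intensity $Nf(x-hy)dy$.

Suppose first that $G$ vanishes off $[-r,r]$, and put $\omega(x)=\sup_{|y|\le rh}|f(x-y)-f(x)|$. Realize this process, and the process of constant intensity $Nf(x)$, as the points of one planar Poisson process under the two graphs. First and second moment bounds on the region between the graphs yield

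$$\mathbf E\big|Z_G(x)-Y_G(Nf(x))/N\big|\le2[G]\,\ell_N(\omega(x)).\tag{3}$$

We claim that $\int\ell_N(\omega)=o(\Delta(h))$. Fix $A\ge r$ and $T>0$. By continuity of $f$, the integral over $|x|\le T+1$ is $o(N^{-1/2})$. Tile the rest of the line by intervals $I$ of length $Ah$, and let $I^*$ be the concentric interval of triple length. On $I^*$, Taylor's formula shows that $f$ is within

$$e_I=(3Ah)^{s-1}|\mu|(I^*)$$

of a polynomial $\pi_I$ of degree less than $s$. Put $m_I=\sup_{I^*}|\pi_I|$. By the Markov and Remez inequalities, $|\pi_I'|\le cm_I/(Ah)$ on $I^*$, and $|\pi_I|\ge m_I/c$ on at least half of $I$, where $c$ depends only on $s$.

The function $\ell_N$ is increasing and subadditive, and $\ell_N(ty)\le\max(t,\sqrt t)\ell_N(y)$. Therefore

$$\sup_I\omega\le\frac{crm_I}A+2e_I,\qquad |I|\,\ell_N(m_I)\le c\int_I\ell_N(f)+c|I|e_I .$$

Summing over $I$, we obtain, for $Ah<1$,

$$\int_{|x|>T+1}\ell_N(\omega)\le c\sqrt{r/A}\;V(N)+cA^sh^s\,|\mu|\{|x|>T\}.$$

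Choosing first $A$ and then $T$ large proves the claim, and with it the lemma for compactly supported $G$.

For $G$ vanishing off $[0,1]$, (3) also gives $\int\mathbf E|Z_G|\le c\|G\|_2\Delta(h)$, with $c$ independent of $G$. Translating $G$ only translates $Z_G$. Hence $\int\mathbf E|Z_G|\le c[G]\Delta(h)$ for all $G$. Also $V_G\le2[G]V$. Since $[GI_{|x|>r}]\to0$ as $r\to\infty$, truncation completes the proof. □

**Proof of Theorem E1.** The bias is within $o(h^s)$ of $h^s\sigma*P_h+ph^s\mu'$ in $L_1$. By Lemma E2, we may replace the noise by $Y(x)=Y_K(Nf(x))/N$.

Given $\epsilon>0$, take a compact null set that carries all but $\epsilon$ of $|\sigma|$, and an open neighborhood $U$ of it with $\int_U(\sqrt f+|\mu'|)<\epsilon$. Then

$$\int_{U^c}|\sigma*P_h|\le\epsilon\|P\|+o(1),\qquad\int_U\mathbf E|ph^s\mu'+Y|\le c\epsilon\,(h^s+N^{-1/2}).$$

Since $0\le|a|+|b|-|a+b|\le2\min(|a|,|b|)$, it follows that

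$$R(h)=h^s\|\sigma*P_h\|+V_K(N)+\int\big(\mathbf E|ph^s\mu'+Y|-\mathbf E|Y|\big)+o(\Delta(h)).$$

The last integrand and its Gaussian counterpart $\Gamma$ are both bounded in absolute value by $|p|h^s|\mu'|$. It therefore suffices to compare them on a bounded interval. They differ by at most $2d_N(x)/\sqrt N$, where $d_N(x)$ is the $L_1$ Wasserstein distance between $\sqrt N\,Y(x)$ and $\|K\|_2\sqrt{f(x)}\,Z$. We have $d_N\le2\|K\|_2\sqrt f$, and $d_N\to0$ pointwise by the central limit theorem. Dominated convergence finishes the proof. The argument for $\tilde R$ is identical. □

**The random smoothing factor.** We use two facts from Devroye (1989), which hold for every density.

(F1) There are events $E_n$ with $\mathbf P(E_n^c)=O(n^{-2})$, and numbers $\epsilon_n\to0$, such that on $E_n$ the quantity $|J-R|+|\tilde J-\tilde R|$ is at most $\epsilon_n$ for all $h>0$, and at most $c\sqrt{\log n/n}$ for $1/n\le h\le1$. (See Theorem C2, Lemmas S2 and O1, and the proof of Lemma O4 there.)

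(F2) If $R(h_n)\to0$ along a subsequence, then $h_n\to0$ and $nh_n\to\infty$ along it. The same holds for $\tilde R$ unless $\hat M$ vanishes on a neighborhood of zero. (See Lemmas S1, C1 and C2 there.)

LEMMA E3. *Let $f\in\mathcal S_s$.*

*A. $R(h)\asymp\Delta(h)$ when $h\to0$ and $nh\to\infty$. For large $n$, $R(h)\ge c\min(1,\Delta(h))$ for all $h>0$. Uniformly on $E_n$, $\sup_h|J/R-1|\to0$.*

*B. If $M$ has order $s$, the same statements hold for $\tilde R$ and $\tilde J$, and $\tilde R(H)\le(1+o(1))\inf_h\tilde R$ uniformly on $E_n$.*

*C. $\mathbf EJ(H)\sim\mathbf ER(H)$ and $\mathbf E\inf_hJ\sim\inf_hR$. In particular, $\rho(f)\ge1$.*

PROOF. By Jensen's inequality and (1), $R\ge(|p|\|\mu\|-o(1))h^s$. By Theorem E1, $V_K-o(\Delta)\le R\le c\Delta$. Hence $R\asymp\Delta$, and

$$R(h)\ge(1-o(1))\max\big(|p|\,\|\mu\|h^s,\ V_K(N)\big).\tag{4}$$

By (F2), a sequence along which $R/\min(1,\Delta)\to0$ would have $h\to0$ and $nh\to\infty$, so no such sequence exists. Next, $\Delta\ge cn^{-s/(2s+1)}$ everywhere, and $\Delta\ge c$ outside $[1/n,1]$. Thus (F1) gives the uniform convergence. Part B is proved in the same way. Part C follows because $J$ and $R$ are bounded and $\mathbf P(E_n^c)=o(\inf_hR)$. □

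## Section 3: GOOD PAIRS

**The results.** The first theorem allows both kinks and arbitrary tails.

THEOREM G1. *Let $K$ be definite and $\epsilon>0$. There is a symmetric admissible kernel $L$, with $K-L\in C_c^\infty$ and with vanishing moments of orders $1,\dots,s$, such that $C(K,L)\le1+\epsilon$.*

Under a tail condition, a simple pair removes the $\epsilon$.

THEOREM G2. *Let $K$ be definite, and let $\phi$ be a density such that $\phi^{(s)}$ is an admissible function. Put $L=K-p(\phi_a)^{(s)}$, where $a$ is determined by $\|K-L\|_2=\|K\|_2$. Then $\rho(f)=1$ for every $f\in\mathcal S_s$ with $\int\sqrt f<\infty$.*

For smooth $f$, matching the $L_2$ norms is suggested directly by the formula of Hall and Wand. The kinks are handled by the sign of $Q=p\phi_a$.

EXAMPLE 1. For $K=\frac34(1-x^2)_+$ and $\phi=\frac{35}{32}(1-x^2)_+^3$, we have $p=1/10$, $\int K^2=3/5$ and $\int(\phi'')^2=35$, so that $a^5=7/12$. If $K=\phi$ is standard normal, then $p=1/2$ and $a^5=3/16$.

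For one particular kernel, both the $\epsilon$ and the tail condition can be removed.

THEOREM G3. *Let $K(x)=\frac12\log_+(1/|x|)$, so that $s=2$. Let $M$ be the even function that vanishes off $[-2,2]$ and takes the values $-\frac12,\frac12,-\frac12,\frac12,-\frac12,\frac12$ between the consecutive points*

$$0,\quad\tfrac13,\quad\tfrac56,\quad\tfrac76,\quad\tfrac32,\quad\tfrac{11}6,\quad2 .$$

*With $L=K-M$, we have $C(K,L)=1$. Moreover, for every $f\in\mathcal S_2$, almost surely,*

$$\int|f_{nH}-g_{nH}|\ \sim\ \int|f_{nH}-f|\ \sim\ \inf_h\int|f_{nh}-f| .$$

All three theorems follow from one comparison.

LEMMA G1. *Let $K$ be definite and $0\le\epsilon<1/3$. Suppose that $M$ has order $s$, and that*

$$|q|=|p|,\qquad\|Q\|\le(1+\epsilon)|p|,\qquad|w_M-w_K|\le\epsilon w_K .$$

*Then, for $f\in\mathcal S_s$, $|\tilde R/R-1|\le3\epsilon+o(1)$ when $h\to0$ and $nh\to\infty$. Consequently $C(K,L)\le(1+3\epsilon)/(1-3\epsilon)$.*

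PROOF. Compare the two expansions of Theorem E1 term by term. Since $\|P\|=|p|$, (1) shows that the first terms differ by at most $(\epsilon|p|\|\sigma\|+o(1))h^s$. The second terms differ by at most $\epsilon V_K$. Letting $\lambda\to\infty$ shows that $t=\|M\|_2/\|K\|_2$ is within $\epsilon$ of one. Thus

$$|\Gamma(b,tv)-\Gamma(b,v)|=|t\,\Gamma(b/t,v)-\Gamma(b,v)|\le2\epsilon|b|,$$

and the third terms differ by at most $2\epsilon|p|\|\mu'\|h^s$. Now (4) gives the first assertion. By (F2), it applies to asymptotic minimizers of $R$ and of $\tilde R$. Lemma E3 then gives the second assertion. □

**Proof of Theorem G1.** By Lemma E1, $w_G\le c(\|G\|+\|G\|_2)w_K$, with $c$ depending only on $K$. A perturbation that is small in $L_1\cap L_2$ therefore changes $w$ by a small multiple of $w_K$, uniformly in $\lambda$. We construct $M$ in four steps.

*Step 1: imitate the noise.* Approximate $K$ in $L_1\cap L_2$ by an even $G\in C_c^\infty$ with $\int G=1$. Let $\phi\in C_c^\infty$ be an even density. Then $w_{G-\phi_a}/w_G\to1$ uniformly as $a\to\infty$. Indeed, on $[\lambda_0,\infty)$ this follows from $w_{\phi_a}(\lambda)\le\|\phi\|_2/\sqrt{a\lambda}$. On $(0,\lambda_0]$, both functions lie between their values at $\lambda_0$ and $\|G\|+1=w_G(0+)$, and $\lambda_0$ can be taken arbitrarily small. Fix a large $a$.

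*Step 2: remove the moments.* For $j=2,4,\dots,s$, choose an even $\chi^j\in C_c^\infty$ with $\int x^i\chi^j=I_{i=j}$ for $0\le i\le s$. Let $m_j$ be the $j$-th moment of $G-\phi_a$. The moments of orders $0,\dots,s$ of

$$M^0=G-\phi_a-\sum_jm_jb^{-j}(\chi^j)_b$$

vanish. The correction tends to zero in $L_1\cap L_2$ as $b\to\infty$. Fix a large $b$, and let $Q^0$ be the Peano kernel of $M^0$.

*Step 3: shrink the Peano kernel.* Put $M^1(x)=\sum_{i=1}^kM^0(k(x-x_i))$, where the $x_i$ are placed symmetrically and the summands have disjoint supports. The values of $M^1$ and $M^0$ have the same distribution, so $w_{M^1}=w_{M^0}$. The Peano kernel $Q^1$ of $M^1$ has integral zero and norm at most $k^{-s}\|Q^0\|$. Fix a large $k$.

*Step 4: restore the bias.* Put $M=M^1+p(\phi_d)^{(s)}$. For large $d$, the added term is small in $L_1\cap L_2$. Moreover $Q=Q^1+p\phi_d$, so $q=p$ and $\|Q\|\le|p|+\|Q^1\|$.

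Thus Lemma G1 applies with an arbitrarily small $\epsilon$, and $L=K-M$ has the required properties. □

**Proof of Theorem G2.** Here $q=p$ and $\|Q\|=|p|$. The $L_2$ norms agree, so $V_M\sim V_K$ by (2). The proof of Lemma G1 applies with $\epsilon=0$. □

**Proof of Theorem G3.** The kernel $K$ is admissible, since $K_t\ge K/t$ gives $\|K-K_t\|\le2(1-1/t)$ for $t>1$. It is definite, with $p=1/18$.

The block $\frac12(I_{t<|x|\le2t}-I_{|x|\le t})$ has a nonnegative Peano kernel of integral $t^3$. The function $M$ consists of one block with $t=1/3$, centered at zero, and four blocks with $t=1/6$, centered at $\pm1$ and $\pm5/3$. Hence $Q\ge0$ and $q=1/27+4/216=p$.

It remains to show that $w_M=w_K$. Let $N_1,N_2$ be independent Poisson$(2\lambda)$ variables. Since $M$ takes each of the values $\pm\frac12$ on a set of measure 2,

$$\mathbf E|Y_M(\lambda)|=\tfrac12\mathbf E|N_2-N_1|=\mathbf E(N_2-N_1)_+ .$$

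At a uniform point of $[-1,1]$, $2K$ is standard exponential. Let $T_k$ be a sum of $k$ independent standard exponentials, independent of $N_1$. Then $Y_K(\lambda)$ is distributed as $\frac12(T_{N_1}-2\lambda)$. It has mean zero, so $\mathbf E|Y_K(\lambda)|=\mathbf E(2\lambda-T_{N_1})_+$. For every $k\ge0$,

$$\mathbf E(2\lambda-T_k)_+=\int_0^{2\lambda}\mathbf P\{\text{Poisson}(y)\ge k\}\,dy=\mathbf E(N_2-k)_+ .$$

Thus $w_M=w_K$, and Lemma G1 applies with $\epsilon=0$. The almost sure statement follows from Lemma E3 and the Borel–Cantelli lemma. □

## Section 4: LOWER BOUNDS

**The main result.** Together with Theorem G1, the following theorem shows that for compactly supported $K$, $\inf_LC(K,L)=1$ if and only if $K$ is definite.

THEOREM L1. *Let $K$ have compact support, and suppose that it is not definite. There is an $\epsilon_K>0$ such that $C_0(K,L)\ge1+\epsilon_K$ for every admissible $L$.*

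No symmetry, support condition or vanishing of moments is required of $L$. The gap need not be small.

THEOREM L2. *For every even $s\geq 2$ and every $\gamma<\infty$, there is a class $s$ kernel $K\in C_c^\infty$ such that $C_0(K,L)>\gamma$ for every admissible $L$.*

The last bound applies to every $K$, definite or not. Let $f_0$ be the density of a sum of $s$ independent uniform variables on $[-\frac12,\frac12]$. For $s=2$, this is the triangular density. The measure $\sigma_0=f_0^{(s)}$ consists of $s+1$ atoms at integers, and $\|\sigma_0\|=2^s$.

THEOREM L3. *Suppose that the moments of $L$ of orders $1,\dots,s$ vanish, and that $u=4\|L\|_2/\|K\|_2\le1$. Then $\rho(f_0)\ge c\,u^{-2s/(2s+1)}$, where $c>0$ depends only on $K$.*

**Reduction to a deterministic problem.** Call a pair $(r,\tilde r)$ of positive continuous functions on $(0,\infty)$ *$\gamma$-matched* if $\tilde r$ has a minimizer $t$ with $r(t)\le\gamma\inf r$.

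LEMMA L1. *Let $M$ have order $s$, and let $f\in\mathcal S_s$ satisfy $\rho(f)\le\gamma$. Let $h_k\to0$, $n_kh_k\to\infty$ and $a_k\asymp h_k^s$. Suppose that, at the sample sizes $n_k$,*

$$R(th_k)/a_k\to r(t),\qquad\tilde R(th_k)/a_k\to\tilde r(t)$$

*locally uniformly on $(0,\infty)$, with continuous limits and $r(0+)=\infty$. Then $(r,\tilde r)$ is $\gamma$-matched.*

PROOF. Since $R\asymp\Delta\asymp\tilde R$, both limits tend to infinity at $0$ and at $\infty$, and $\liminf_kV(n_kth_k)/a_k\to\infty$ as $t\downarrow0$. As $V$ is monotone, Lemma E3 confines $H/h_k$, on $E_{n_k}$, to a fixed compact subset of $(0,\infty)$. Its distance to the set $T$ of minimizers of $\tilde r$ then tends to zero, uniformly on $E_{n_k}$. Hence $\liminf\mathbf EJ(H)/a_k\ge\min_Tr$, whereas $\limsup\inf_hR/a_k\le\inf r$. □

LEMMA L2. *If $M$ does not have order $s$, then $C_0(K,L)=\infty$.*

PROOF. Take a density $f\in C_c^\infty$ and put $h_n=n^{-1/(2s+1)}$. Suppose that $\rho(f)<\infty$. Then $\mathbf ER(H)=O(h_n^s)$. By Lemma E3 and Markov's inequality, there is a compact $T\subset(0,\infty)$ with $\mathbf P\{H/h_n\in T\}\ge1/2$ for large $n$.

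If the first nonzero moment of $M$ has order $j<s$, then $\|f*M_h\|\asymp h^j$. Thus $\tilde R(th_n)\ge ch_n^j$ on $T$, while Lemma E2 gives $\tilde R(n^{-1/(2j+1)})=O(n^{-j/(2j+1)})=o(h_n^j)$.

If all moments through order $s$ vanish, Theorem E1 gives $\tilde R(th_n)/h_n^s\to c/\sqrt t$ locally uniformly. A large fixed $t$ then does better, by a factor of two, than every point of $T$.

In both cases, (F1) shows that $H/h_n\notin T$ on $E_n$ for large $n$. This is a contradiction. □

Multiplying $M$ by a nonzero constant does not change the method. We call $M$ *normalized* if it has order $s$ and $\|M\|_2=\|K\|_2$. For a random probability measure $\nu$ on the line, put

$$B_\nu(t)=t^s\,\mathbf E\|\nu*P_t\|,\qquad\tilde B_\nu(t)=t^s\,\mathbf E\|\nu*Q_t\| .$$

LEMMA L3. *Let $M$ be normalized and $C_0(K,L)\le\gamma$. For every $\nu$ and every $\theta>0$, the pair $(B_\nu+\theta t^{-1/2},\ \tilde B_\nu+\theta t^{-1/2})$ is $\gamma$-matched. This remains true for pointwise limits of pairs $(B_\nu,\tilde B_\nu)$.*

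PROOF. First let $\nu$ be nonrandom with finite support. Let $\xi_1,\xi_2,\dots$ be independent with law $\nu$, and put $h_k=a^{k^2}$ for a small $a>0$. Let $f$ be the convolution of $f_0$ with the law of $\sum_{k\ge1}h_k\xi_k$. Then $f$ has compact support. The measure $f^{(s)}=\sigma$ is singular, since its support is covered by $c^k$ intervals of length $O(h_{k+1})$.

Convolve $\sigma_0$ with the law of $\sum_{j<k}h_j\xi_j$. If $a$ is small enough, no two of the resulting atoms coincide, and their mutual distances are at least $ch_{k-1}$, which is of larger order than $h_k$. Their total variation is $2^s$. The terms with $j>k$ cause a displacement $o(h_k)$. By the continuity of translations in $L_1$,

$$\|\sigma*P_{th_k}\|\to2^s\|\nu*P_t\|$$

locally uniformly in $t$, and likewise for $Q$. By (2), we can choose $n_k$ so that $V_K(n_kh_k)\sim V_M(n_kh_k)\sim2^s\theta h_k^s$. Theorem E1 and Lemma L1 give the assertion.

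For the general case, observe that the functions $t\mapsto\|\nu*P_t\|$ are equicontinuous over all $\nu$, and take values in $[|p|,\|P\|]$. The same is true for $Q$. Pointwise limits are therefore locally uniform, the minimizers stay in a compact set, and the assertion passes to limits.

Weak approximation by finitely supported measures now gives the assertion for every nonrandom $\nu$. Given $\nu_1,\dots,\nu_j$, translate them far apart and average them. In the limit, this produces the average of the pairs $(B_{\nu_i},\tilde B_{\nu_i})$. Finally, take the $\nu_i$ to be independent copies of a random $\nu$, and apply the law of large numbers at rational $t$. □

Matching concerns the locations of the minima. The next lemma turns it into a statement about their values.

LEMMA L4. *Let $U,\tilde U,v$ be positive continuous functions and $0\le\epsilon\le1/4$. Suppose that $(U+\theta v,\tilde U+\theta v)$ is $(1+\epsilon)$-matched for every $\theta>0$. Put $m(\theta)=\inf(U+\theta v)$ and $\tilde m(\theta)=\inf(\tilde U+\theta v)$. If $\tilde m(0+)=0$ and $A=\int_0^1m(\theta)\,d\theta/\theta<\infty$, then*

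$$|m(1)-\tilde m(1)|\le2A\sqrt\epsilon .$$

PROOF. Let $t_\theta$ be the minimizer supplied by the matching. Then $v(t_\theta)$ is a supergradient of the concave function $\tilde m$ at $\theta$, so $\tilde m(1)=\int_0^1v(t_\theta)d\theta$. For $|x|\le1/2$,

$$m((1+x)\theta)\le(1+\epsilon)m(\theta)+x\theta v(t_\theta).$$

Divide by $\theta$ and integrate over $(0,1)$. Since $m$ is nondecreasing,

$$(x-x^2)\,m(1)\le m(1)\log(1+x)\le\int_1^{1+x}\frac{m(\theta)}\theta\,d\theta\le\epsilon A+x\,\tilde m(1).$$

Concavity gives $m(1)\le A$, so $x(m(1)-\tilde m(1))\le(\epsilon+x^2)A$. Take $x=\pm\sqrt\epsilon$, or let $x\to0$ from both sides if $\epsilon=0$. □

**Proof of Theorem L1.** Let $K$, and hence $P$, vanish off $[-r,r]$. Suppose that $C_0(K,L)\le1+\epsilon$ with $\epsilon\le1/4$. By Lemma L2, we may take $M$ normalized. Put

$$F(\nu)=\min_t\big(B_\nu(t)+t^{-1/2}\big),\qquad\tilde F(\nu)=\min_t\big(\tilde B_\nu(t)+t^{-1/2}\big).$$

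By Lemma L3, both minima are attained in the compact interval

$$T=\{t>0:\ |p|t^s+t^{-1/2}\le2(1+\|P\|)\}.$$

Taking $t=\theta^{2/(2s+1)}$ shows that

$$\min_t\big(B_\nu(t)+\theta t^{-1/2}\big)\le(1+\|P\|)\,\theta^{2s/(2s+1)},\tag{5}$$

and similarly for $\tilde B_\nu$. Lemma L4 therefore gives

$$|F(\nu)-\tilde F(\nu)|\le3(1+\|P\|)\sqrt\epsilon\qquad\text{for every }\nu.\tag{6}$$

We shall find a perturbation of $\nu$ that lowers $F$ by more than it can lower $\tilde F$. All choices in Steps 1 and 2, and all constants $c$, depend only on $K$.

*Step 1: a sign change.* Put $d=r\max T$ and $W=(-2d,2d)$. Let $\beta$ be a centered normal density conditioned on $[-3d,3d]$. For $t\in T$, the function $\beta*P_t$ is real analytic on $W$, because there it is a multiple of an untruncated normal convolution. Since $P$ is continuous and takes both signs, we can choose the variance so small that $\beta*P_t$ takes both signs in $W$ for all $t\in T$.

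Let $t_0\in T$ attain $F(\beta)$, and put $g=t_0^s\,\beta*P_{t_0}$. By analyticity, there is a $z\in W$ such that $g$ has opposite strict signs immediately to the left and to the right of $z$.

*Step 2: perturbations that lower $F$.* Take an odd $\psi\in C_c^\infty$ with $\|\psi\|=1$, whose nonzero values on each half-line have the sign that $g$ has on the corresponding side of $z$. Put

$$\psi^\tau=\psi_\tau(\cdot-z),\qquad\beta^\tau=\beta+\eta\,(\psi^\tau)^{(s)} .$$

Since $P^{(s)}=K-\delta$ and $Q^{(s)}=M$,

$$t^s(\beta^\tau-\beta)*P_t=\eta\,(\psi^\tau*K_t-\psi^\tau),\qquad t^s(\beta^\tau-\beta)*Q_t=\eta\,\psi^\tau*M_t .\tag{7}$$

As $\int\psi=0$, we have $\|\psi^\tau*K_{t_0}\|\to0$ when $\tau\to0$. Choose $\tau_0$ so that, for $\tau\le\tau_0$, this norm is at most $1/4$, the support of $\psi^\tau$ lies in $W$, and $g\psi^\tau>0$ wherever $\psi^\tau\ne0$.

For each such $\tau$, dominated convergence gives $\|g-\eta\psi^\tau\|=\|g\|-\eta+o(\eta)$ as $\eta\downarrow0$. Also, $\beta$ is bounded away from zero on $W$. We can thus fix $\eta=\eta(\tau)>0$ so that $\beta^\tau$ is a density and

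$$F(\beta^\tau)\le F(\beta)-\eta(\tau)/2 .\tag{8}$$

*Step 3: many copies at random distances.* Let $z_1<\dots<z_m$ be the partial sums of independent variables, each equal to $8d$ plus a standard exponential. Let $\zeta$ put mass $1/m$ at each $z_i$. For $t\in T$, the translates of $\beta*P_t$ by the $z_i$ have disjoint supports, and so do those of $\beta^\tau*P_t$. Hence

$$F(\zeta*\beta)=F(\beta),\qquad F(\zeta*\beta^\tau)=F(\beta^\tau).\tag{9}$$

The characteristic function of a spacing has modulus $y=(1+\xi^2)^{-1/2}$. Therefore

$$\mathbf E|\hat\zeta(\xi)|^2\le\frac1{m^2}\sum_{i,j}y^{|i-j|}\le\frac1m\,\frac{1+y}{1-y}\le\frac4m\,(1+\xi^{-2}).$$

Let $G\in L_1\cap L_2$. Apply the Cauchy–Schwarz inequality on $[-m,z_m+m]$, an interval of expected length $(8d+3)m$, and then Plancherel's identity. We obtain

$$\mathbf E\|\zeta*G\|\le c\Big(\int(1+\xi^{-2})|\hat G(\xi)|^2d\xi\Big)^{1/2}+\int_{|x|>m}|G| .\tag{10}$$

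*Step 4: a scale that $M$ misses.* Take $G=\psi^\tau*M_t$. The last term of (10) tends to zero as $m\to\infty$, uniformly in $t\in T$. Since $|\hat\psi(\xi)|\le c\min(|\xi|,1/|\xi|)$, the square of the first term is bounded, for all $t\in T$, by

$$b(\tau)=c\int\Big(\tau^2+\min\big(\tau^2\xi^2,\ \tau^{-2}\xi^{-2}\big)\Big)|\hat M(\xi)|^2d\xi .$$

With $\tau_j=2^{-j}\tau_0$, geometric summation gives

$$\sum_{j\ge0}b(\tau_j)\le c\|M\|_2^2=c\|K\|_2^2 .$$

There is thus an integer $j_0$, depending only on $K$, such that $b(\tau_j)\le1/64$ for some $j\le j_0$. Take $\tau=\tau_j$ and $m$ large. Then $\mathbf E\|\zeta*\psi^\tau*M_t\|\le1/4$ for all $t\in T$, and (7) gives

$$|\tilde F(\zeta*\beta^\tau)-\tilde F(\zeta*\beta)|\le\eta(\tau)/4 .$$

Combining this with (6), (8) and (9), we find that

$$6(1+\|P\|)\sqrt\epsilon\ \ge\ \tfrac14\min_{j\le j_0}\eta(\tau_j).$$

The right side is positive and does not depend on $L$. □

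**Proof of Theorem L2.** Take even kernels $K^0,K^1\in C_c^\infty$, where the moments of $K^0$ of orders $1,\dots,s$ vanish and $K^1$ is of class $s$. For $0<\alpha\le1$, the kernel $K=(1-\alpha)K^0+\alpha K^1$ is of class $s$, and $p\to0$ as $\alpha\to0$. There is an $A$, independent of $\alpha$, such that $\|P\|\le A$, $\|K\|_2\le A$, and $|\hat K(t)|\le1/2$ for $t\ge A$.

Suppose that for every $\alpha$ there is an $L$ with $C_0(K,L)\le\gamma$, and normalize $M$. Apply Lemma L3 to uniform measures on longer and longer intervals. The limiting pair is $(|p|t^s,|q|t^s)$. For $\theta=1$, matching gives

$$(2s|q|)^{1/(2s+1)}\le2\gamma|p|^{1/(2s+1)}.$$

Hence $q\to0$ as $\alpha\to0$.

Next, apply Lemma L3 to densities proportional to $1+\cos x$ on $[0,2\pi k]$, and let $k\to\infty$. In the limit, $B(t)$ is the average over $x$ of $|pt^s+(\hat K(t)-1)\cos x|$. Computing $\tilde B$ in the same way, we get

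$$B(t)\ge\tfrac12|1-\hat K(t)|,\qquad\tilde B(t)\le|q|t^s+|\hat M(t)| .$$

By Plancherel's identity, every interval $[b,2b]$ contains a $t$ with $|\hat M(t)|^2\le2\pi A^2/b$. For fixed $\theta$, it follows that $\min_t(\tilde B+\theta t^{-1/2})\to0$ as $\alpha\to0$. All minimizers therefore tend to infinity, and eventually $B\ge1/4$ at each of them. By (5), matching implies $1/4\le\gamma(1+A)\theta^{2s/(2s+1)}$. This is false for small $\theta$. □

**Proof of Theorem L3.** Here $M$ has order $s$. As $h\to0$, $\|\sigma_0*P_h\|\to2^s\|P\|$ and $\|\sigma_0*Q_h\|\to2^s\|Q\|$. By Theorem E1 and (2), Lemma L1 applies to $f_0$ with

$$r(t)=\|P\|t^s+\|K\|_2t^{-1/2},\qquad\tilde r(t)=\|Q\|t^s+\|M\|_2t^{-1/2}.$$

Computing the two minimizers gives

$$\rho(f_0)\ge\frac{2s\,x^{1/(2s+1)}+x^{-2s/(2s+1)}}{2s+1},\qquad x=\frac{\|Q\|\,\|K\|_2}{\|P\|\,\|M\|_2}\ge\frac{4\|Q\|}{5\|P\|}.$$

Since $(P-Q)^{(s)}=L-\delta$, we have $|1-\hat L(\xi)|\le|\xi|^s\|P-Q\|$. Thus $|\hat L(\xi)|\ge1/2$ for $|\xi|\le(2\|P-Q\|)^{-1/s}$, and Plancherel's identity yields

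$$\|P-Q\|\ge\tfrac12\big(4\pi\|L\|_2^2\big)^{-s}.$$

Hence $x\ge cu^{-2s}$ when $u$ is below a threshold depending only on $K$. For the remaining $u$, use $\rho(f_0)\ge1$. □

## Section 5: HEAVY TAILS AND THE CONSTANT ONE

The identity $w_M=w_K$ behind Theorem G3 cannot be avoided.

THEOREM T1. *Let $K$ be definite. Then $C(K,L)=1$ if and only if some nonzero multiple $M$ of $K-L$ has order $s$ and satisfies*

$$Q\ge0,\qquad q=|p|,\qquad w_M(\lambda)=w_K(\lambda)\ \text{ for all }\lambda>0 .$$

THEOREM T2. *Let $K\ge0$. Then $C(K,L)>1$ in each of the following cases:*

*A. $K$ is bounded and $K-L$ has compact support.*

*B. The set $\{K>0\}$ has infinite Lebesgue measure, and $L$ is any admissible kernel.*

For Bartlett's kernel with compactly supported $L$, and for the normal kernel with arbitrary admissible $L$, the infimum of $C(K,L)$ is thus equal to one and is not attained. In particular, the tail condition in Theorem G2 cannot be dropped.

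**Proof of Theorem T1.** Sufficiency is Lemma G1. Conversely, let $C(K,L)=1$ and normalize $M$. Lemma L3, applied to a point mass and to long uniform measures, gives $\|Q\|=\|P\|$ and $|q|=|p|$. Since $K$ is definite, $Q$ has one sign, and we may take $Q\ge0$.

To compare $w_M$ with $w_K$, fix $b>1$. For $k\ge1$, put $y_k=4^{-k^2}$, and let $m_k$ be proportional to $b^k2^{-k^2}$ with $\sum m_k=1$. Choose intervals $D_k$ of lengths $m_k/y_k$ at mutual distances greater than 2. Let

$$f=\phi*\sum_ky_kI_{D_k},$$

where $\phi$ is an infinitely differentiable density supported in $[-1,1]$. Then $f\in\mathcal S_s$ and $\sigma=0$. Smoothing affects only the unit neighborhoods of the endpoints, and $\sum\sqrt{y_k}<\infty$. Hence, for $G=K$ or $M$,

$$V_G(N)=\sum_jm_jw_G(Ny_j)+O(N^{-1/2}).$$

Take $N=t/y_k$. The remainder and the terms with $j>k$ are $o(m_k)$. For the terms with $j<k$, use the limit at infinity in Lemma E1. This gives, locally uniformly in $t$,

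$$\frac{V_G(t/y_k)}{m_k}\to w_G(t)+\frac A{\sqrt t},\qquad A=\sqrt{\frac2\pi}\,\frac{\|K\|_2}{b-1}.$$

Given $\theta>0$, define $h_k$ by $|p|\|\mu\|h_k^s=\theta m_k$, and put $n_k=\lceil1/(y_kh_k)\rceil$. Then $h_k^s\sqrt{n_kh_k}\to\infty$. By dominated convergence, the $\Gamma$ term of Theorem E1 at $th_k$ is asymptotic to $\theta m_kt^s$, for both $R$ and $\tilde R$. Lemma L1 shows that

$$\big(w_K+At^{-1/2}+\theta t^s,\ \ w_M+At^{-1/2}+\theta t^s\big)$$

is 1-matched for all $A,\theta>0$. Both minima are $O(\theta^{1/(2s+1)})$ as $\theta\to0$. Lemma L4, with $v$ an arbitrary positive multiple of $t^s$, shows that the two minima are equal for all $A,\theta>0$.

Fix $\lambda>0$, and choose $\theta_0$ so that $t^{-1/2}+\theta_0t^s$ has its unique minimum at $\lambda$. Put $\theta=A\theta_0$ and let $A\to\infty$. Since $w_G$ is bounded and continuous, the two minima are

$$A(\lambda^{-1/2}+\theta_0\lambda^s)+w_G(\lambda)+o(1),\qquad G=K,M.$$

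Thus $w_M(\lambda)=w_K(\lambda)$. □

**Proof of Theorem T2.** By Theorem T1, it suffices to rule out $w_M=w_K$ for any multiple $M$ of $K-L$. Suppose that this identity holds. Recall that $\int M=0$, and note that $\|M\|=w_M(0+)=w_K(0+)=2$.

A. The Lévy process $S_\lambda=-Y_K(\lambda)$ is centered and has no positive jumps. Its Laplace exponent is

$$\Psi(\theta)=\int\big(e^{-\theta K}-1+\theta K\big),$$

which is entire because $K$ is bounded. Let $\Phi$ be the inverse of $\Psi$ on $(0,\infty)$, and let $\tau_x$ be the first passage time of $S$ above $x>0$. Then $\mathbf Ee^{-z\tau_x}=e^{-x\Phi(z)}$, and Kendall's identity states that

$$\lambda\,\mathbf P\{\tau_x\in d\lambda\}\,dx=x\,\mathbf P\{S_\lambda\in dx\}\,d\lambda$$

(Bertoin, 1996, Theorem VII.1 and Corollary VII.3). Since $\mathbf E|S_\lambda|=2\mathbf E(S_\lambda)_+$, integration gives

$$\int_0^\infty e^{-z\lambda}w_K(\lambda)\,d\lambda=\frac2{\Phi(z)},\qquad z>0.\tag{11}$$

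Let $M$ vanish off an interval of length $d$. Conditioning on the number of Poisson points in this interval, we get

$$\lambda w_M(\lambda)=e^{-d\lambda}\sum_{k\ge1}\frac{(d\lambda)^k}{k!}\,a_k,\qquad0\le a_k\le\frac{k\|M\|}d .$$

So $w_M$ extends to an entire function of exponential type. Its Laplace transform is then holomorphic at infinity, and equals $2/z+O(z^{-2})$ there.

By (11), $\Phi$ extends holomorphically to all large $|z|$, with $\Phi(z)=z+O(1)$. The identity $\Psi(\Phi(z))=z$ persists, and the range of $\Phi$ contains all complex numbers of large modulus. Hence $\Psi(\theta)=O(|\theta|)$ as $\theta\to\infty$ in the complex plane. This contradicts $\Psi(-\theta)\ge\theta^2\|K\|_2^2/2$ for $\theta>0$.

B. Put $S=\sum_{x\in\Pi_\lambda}K(x)$, so that $w_K(\lambda)=2\mathbf E(1-S/\lambda)_+$. Let $a(\lambda)$ be the measure of $\{K>\lambda\}$. Then $\lambda a(\lambda)\le1$, and $a(\lambda)\to\infty$ as $\lambda\downarrow0$. Therefore

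$$\frac{2-w_K(\lambda)}\lambda=\frac2\lambda\,\mathbf E\min(1,S/\lambda)\ge\frac2\lambda\big(1-e^{-\lambda a(\lambda)}\big)\ge a(\lambda)\to\infty .$$

On the other hand, let $S^\pm$ be the sums of $M_\pm$ over $\Pi_\lambda$. They are independent, so

$$2-w_M(\lambda)=\frac2\lambda\,\mathbf E\min(S^+,S^-)\le\frac2\lambda\,\mathbf E\sqrt{S^+}\;\mathbf E\sqrt{S^-}\le2\lambda\Big(\int\sqrt{|M|}\Big)^2 .$$

The last integral is finite by the Cauchy–Schwarz inequality, since $\int(1+x^2)|M|<\infty$. The two bounds are incompatible as $\lambda\downarrow0$. □

## Section 6: REFERENCES

A. Berlinet and L. Devroye, "A comparison of kernel density estimates," *Publications de l'Institut de Statistique de l'Université de Paris*, vol. 38, pp. 3–59, 1994.

J. Bertoin, *Lévy Processes*, Cambridge University Press, 1996.

J. Bretagnolle and C. Huber, "Estimation des densités: risque minimax," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, vol. 47, pp. 119–137, 1979.

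P. L. Butzer and R. J. Nessel, *Fourier Analysis and Approximation*, Birkhäuser, Basel, 1971.

L. Devroye, "The double kernel method in density estimation," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, vol. 25, pp. 533–580, 1989.

L. Devroye, "Universal smoothing factor selection in density estimation: theory and practice," *Test*, vol. 6, pp. 223–320, 1997.

L. Devroye and G. Lugosi, "A universally acceptable smoothing factor for kernel density estimates," *Annals of Statistics*, vol. 24, pp. 2499–2512, 1996.

L. Devroye and G. Lugosi, "Nonasymptotic universal smoothing factors, kernel complexity and Yatracos classes," *Annals of Statistics*, vol. 25, pp. 2626–2637, 1997.

L. Devroye and M. P. Wand, "On the effect of density shape on the performance of its kernel estimate," *Statistics*, vol. 24, pp. 215–233, 1993.

E. Giné, D. M. Mason, and A. Yu. Zaitsev, "The $L_1$-norm density estimator process," *Annals of Probability*, vol. 31, pp. 719–768, 2003.

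P. Hall and M. P. Wand, "Minimizing $L_1$ distance in nonparametric density estimation," *Journal of Multivariate Analysis*, vol. 26, pp. 59–88, 1988.

M. C. Jones, "On some kernel density estimation bandwidth selectors related to the double kernel method," *Sankhyā Series A*, vol. 60, pp. 249–264, 1998.
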